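# Enforcing Differential Privacy on Subsamples with Untrusted Coupling Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing a privacy proof on sampled traces finds bugs, but it says nothing about rare inputs or rare noise. We show that such tests give a worst-case guarantee when they are run at release time.

A programmer supplies a program on $n$ records and an *annotation*, which maps the noise of one execution to the noise of a dual execution on a neighboring input. The shift values of a pointwise proof are an example. Program and annotation must be deterministic, stateless functions of their inputs and the noise, but neither is trusted. Our monitors run the program on a random subsample of an $N$-record database and test the annotation along random walks from that execution. The released value is $(\epsilon,\delta)$-differentially private for every program and annotation. If the annotation fails random tests rarely enough, this value is close in distribution to the unmonitored output on the subsample.

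For constant annotation cost and refusal probability, one monitor uses $N=O(n\log^2(1/\delta)/\epsilon)$ records and $O(n\log^2(1/\delta))$ expected executions. For every fixed $k$, another uses $N=O((n+\log(1/\delta))/\epsilon)$ records and $O(n\delta^{-1/k})$ expected executions. When $n\gtrsim\log(1/\delta)$ and $\delta\le\epsilon^2/64$, the second value of $N$ is optimal up to a constant among black-box monitors making $\mathrm{poly}(1/\delta)$ queries.

## 1 Introduction

DPCheck, by Zhang, Roth, Haeberlen, Pierce and Roth [23], tests differential privacy by looking for *dual executions*. It samples traces on one input and asks a solver for shifts of the noise that reproduce each output on a neighboring input. This detects faulty programs well. Its authors also wanted to validate correct programs, and there they met two obstacles.

The first is cost. Their analysis asks for a number of traces proportional to $1/\delta$ times the number of outputs. The second is that tests on random inputs can establish only *random* differential privacy [13]. A program may pass any feasible number of tests and still publish the database whenever one particular person appears in it. As future work, they propose that programmers write the shift values themselves. That removes the solver, but rare inputs and the factor $1/\delta$ remain.

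We show that programmer-written annotations can overcome both obstacles if the tests start from the execution whose output is about to be released. A dual execution explains the same output without one of the records. By chaining dual executions in a reversible random walk, a monitor can demand that every record be replaceable. The main difficulty is to keep the monitor's own decision from leaking, because an adversarial annotation controls where the walk can go. Our proofs do not require the walk to mix.

After some background (Section 2) and the definition of annotations (Section 3), we make four contributions.

1. We give a monitor that enforces worst-case differential privacy on any annotated program, with polylogarithmic overhead in data and $n\cdot\mathrm{polylog}(1/\delta)$ executions (Sections 4 and 5). It uses no solver. Its bounds do not depend on the number of outputs, paths or noise samples, and the noise may stay hidden, as in ReportNoisyMax.
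2. We give a second monitor that needs, up to a constant, only the data used to amplify a *trusted* program by subsampling. If $\delta\ge n^{-C}$, it uses $O(n/\epsilon)$ records and $O(n^{1+\gamma})$ executions, for any fixed $C,\gamma>0$.
3. We prove that this amount of data is necessary for black-box monitors in the range given in the abstract, even if they must answer only for correct programs with correct proofs (Section 5).
4. We show that annotations cover pointwise shift proofs and noise calibrated to typical sensitivity. Ignoring efficiency, they cover every private program that uses finitely many coins (Section 6).

These summaries treat annotation cost and refusal probability as constants. In each case the monitor preserves the program's output *on a random subsample*, and only when the annotation rarely fails. Sections 7–9 discuss limitations, related work and future work. The main proofs are in the appendices.

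## 2 Background

Two tuples of records are *neighbors* if they differ in at most one position.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if, for all neighbors $x,x'$ and events $E$,
$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta. \tag{1}$$

Iterating (1) gives *group privacy*. If $x,x'$ differ in $t$ positions, then
$$\Pr[\mathcal M(x)\in E]\le e^{\epsilon t}\bigl(\Pr[\mathcal M(x')\in E]+\delta/\epsilon\bigr).$$

*Random* differential privacy with parameters $(\epsilon,\delta,\alpha)$ is relative to a generator of neighboring pairs. We use only its consequence that (1) holds, for all $E$, on a generated pair with probability at least $1-\alpha$.

As in [23], noise is discrete. A *seed* $z$ holds all the noise of one execution. It lies in a countable set $\mathcal Z$ and has distribution $\mu$, with $\mu(z)>0$ everywhere. The monitor samples seeds itself and can evaluate ratios $\mu(z')/\mu(z)$. The running example is discrete Laplace noise, where $\mathcal Z=\mathbb Z^d$ and $\mu(z)\propto e^{-\|z\|_1}$.

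## 3 Programs and Annotations

A *program* is a function $f(y,z)$ of $n$ records $y$ and a seed $z$. Its outputs need only support equality tests. An *annotation* is a pair of functions $F(y,y',z)$ and $G(y,y',z')$ that return seeds. The programmer claims that $F$ produces a dual execution on $y'$ and that $G$ undoes $F$.

All three functions are total, deterministic and stateless. A sandbox can ensure this by imposing a step limit and a default return value. We assume nothing else about them.

**Definition 2.** Fix a *cost* $\epsilon_0\ge0$. Let $y,y'$ be neighbors and let $z'=F(y,y',z)$. We say that $\mathtt{check}(y,y',z)$ *passes* if
$$f(y',z')=f(y,z),\qquad \mu(z')\ge e^{-\epsilon_0}\mu(z),\qquad G(y,y',z')=z .$$
The annotation is *valid* if every check passes.

A valid annotation proves $(\epsilon_0,0)$-differential privacy. It is a randomness alignment [22] supplied with its inverse.

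The monitor holds a database $x$ of $N>n$ records. For a tuple $I$ of $n$ distinct positions, let $x_I$ be the corresponding records. Write $I[i\leftarrow j]$ for $I$ with its $i$th *slot* replaced by position $j$.

**Definition 3.** Draw $I$ uniformly, $i\in[n]$ uniformly, $j\notin I$ uniformly, and $z\sim\mu$. The *unmonitored distribution* $p_x$ is the law of $f(x_I,z)$. The *failure rate* $\varphi(x)$ is the probability that $\mathtt{check}(x_I,x_{I[i\leftarrow j]},z)$ fails.

## 4 Monitoring Differential Privacy

### 4.1 An Example Annotation

A pointwise shift proof [4, 23] chooses one shift vector $s(y,y',r)$ for each output $r$. It gives the annotation
$$F(y,y',z)=z+s(y,y',f(y,z)),\qquad G(y,y',z')=z'-s(y,y',f(y',z')).$$
When the two outputs agree, $G$ inverts $F$ automatically. Under discrete Laplace noise, the cost condition holds whenever $\|s\|_1\le\epsilon_0$.

For instance, ReportNoisyMax returns the first index that maximizes $v(y)+z$. Suppose each coordinate of the score vector $v$ changes by at most 1 between neighbors. The shift $s=2e_r$ raises the winner's noisy score by at least 1, while every other noisy score rises by at most 1. So the annotation is valid at cost 2.

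### 4.2 From Testing to Monitoring

The obvious monitor runs $f$, checks the annotation on that trace, and releases the output if the checks pass. This is not private. A programmer can arrange that traces with output $r$ pass only when they contain Alice's record. Their duals exist and omit Alice, but would fail their own checks. A release of $r$ then reveals that Alice is present.

The monitor must therefore also check the duals, the duals of those, and so on. It does this with a random walk on *states* $\tau=(I,z)$.

```
step (I, z) i j:
  I' = I[i <- j];  y = x_I;  y' = x_I'
  toss a fair coin
    heads: if check (y, y', z) fails, raise an alarm and stop
           z' = F (y, y', z)
    tails: z' = G (y', y, z)
           unless check (y', y, z') passes and F (y', y, z') = z,
             return (I, z)
  return (I', z') with probability min(1, mu(z')/mu(z)),
    and (I, z) otherwise
```

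The last line is the Metropolis rule [20]. The tails branch makes the walk reversible, although the shifts for $(y,y')$ and $(y',y)$ need not cancel.

Let $V$ be a set of positions containing $I$, and let $g(V)=|V|-n$. The *walk in $V$* runs in continuous time. Each pair $(i,j)$ with $i\in[n]$ and $j\in V\setminus I$ is proposed at rate 1, and each proposal triggers one step. Equivalently, a walk of duration $t$ takes a Poisson number of uniformly chosen steps, with mean $n\,g(V)\,t$.

### 4.3 The Monitors

Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$ and a *refusal probability* $\beta\in(0,1)$. Put
$$c=e^{-\epsilon_0}/2,\qquad \theta=\beta\delta/3,\qquad K=\ln(2/\theta).$$

An *attempt* draws $I$ uniformly and $z\sim\mu$, and then runs one of the following tests from $(I,z)$. If there is no alarm, it returns $f(x_I,z)$.

**Short: many short walks.** Let $V=[N]$ and $\kappa=c(N-n)/(2K)$. Run a Poisson number, with mean $K$, of independent walks from $(I,z)$. Each lasts for an independent exponential time of rate $\kappa$.

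**Long$_k$: one long walk.** Here $k\ge1$ is an integer. Put
$$\bar g=\frac{4n}{c}+8K,\qquad \lambda_0=\frac{c\bar g}{8},\qquad L=\frac{k}{\lambda_0}\Bigl(\frac4\theta\Bigr)^{1/k}.$$
Form $V$ from $I$ by adding every other position independently with probability $p=\bar g/(N-n)$. Run one walk in $V$. Its duration has density $w(t)=kt^{k-1}/L^k$ on $[0,L]$.

The *monitor* works in rounds. In each round it first stops with the answer $\bot$ with probability $\beta$. Otherwise it makes a fresh attempt. It releases the result if the attempt succeeds, and starts another round if not.

## 5 Privacy Guarantees

**Theorem 4.** Let $N$ and $S$ be given by either row of this table.

| Monitor | Records | Steps $S$ |
|---|---|---|
| Short | $N\ge n+\dfrac{4n(1+K^2)}{c\epsilon}$ | $\dfrac{2nK^2}{c}$ |
| Long$_k$ | $N\ge n+\dfrac{32e^{8k}\bar g}{\epsilon}$ | $\dfrac{8nk}{c}\Bigl(\dfrac4\theta\Bigr)^{1/k}$ |

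Then, for every program and annotation as in Section 3:

1. **Privacy.** The value released by the monitor is $(\epsilon,\delta)$-differentially private.
2. **Fidelity.** On every database $x$, its law is within total variation distance $\beta+S\varphi(x)$ of $p_x$.
3. **Cost.** The expected number of steps is at most $S/\beta$. It is at most $2S$ if $S\varphi(x)\le1/2$. Each step makes $O(1)$ calls to $f$, $F$ and $G$.

The proof is in Appendices A–C. Both privacy arguments rest on an imbalance. When a given record is in the subsample, the walk evicts it or raises an alarm at rate at least $c\,g(V)$. When it is outside, the walk brings it in at rate at most $n$.

For Short, convexity turns this imbalance into a bound on the share of accepted traces that contain the record. For Long$_k$, the walk visits every record of $V$ many times, so we compare $V$ with $V$ minus one record. Removing a record can only lower the walk's Dirichlet form. The polynomial density $w$ converts this into a constant-factor bound on the acceptance probability.

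Theorem 4 also changes what offline testing has to achieve. Suppose the records are drawn independently from a distribution $P$. Let $\varphi(P)$ be the probability that a check fails when $y\sim P^n$, a uniformly chosen record is redrawn to give $y'$, and $z\sim\mu$.

**Corollary 5.** If $\varphi(P)\le\beta/S$, then the monitor's output on $x\sim P^N$ is within total variation distance $2\beta$ of $f(y,z)$ for $y\sim P^n$ and $z\sim\mu$. If $\varphi(P)>\beta/S$, then $\lceil (S/\beta)\ln(1/\gamma)\rceil$ independent offline checks all pass with probability at most $\gamma$. Privacy holds in either case.

*Proof.* We have $x_I\sim P^n$ and $\mathbb E\,\varphi(x)=\varphi(P)$, so the first claim follows by averaging Theorem 4(2). The second follows from $(1-\beta/S)^m\le e^{-m\beta/S}$. ∎

With Short and constant $\beta,\gamma,\epsilon_0$, this takes $O(n\log^2(1/\delta))$ offline traces. A poor test generator can now cost utility, but not privacy.

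The next theorem shows that subsampling is needed. A *black-box monitor* is any randomized algorithm that reads $x$ and accesses $f,F,G$ only by queries. It may query records that are not in $x$.

**Theorem 6.** Let $d=\lceil\epsilon/\delta\rceil$, $n\ge4\ln(16d)$ and $Q\ge1$. Let records be natural numbers, and let seeds be discrete Laplace on $\mathbb Z^d$. Suppose a black-box monitor is $(\epsilon,\delta)$-differentially private for all $f,F,G$. Suppose also that, for every annotation valid at cost 1 and every $x$, it makes at most $Q$ expected queries and its output is within total variation distance $1/2$ of $p_x$. Then
$$N\ \ge\ \frac{n\,\ln(\epsilon/(8\delta))}{3\epsilon\,\ln(16Q)} .$$

The proof, in Appendix D, adapts covering arguments from [15, 19]. If $\delta\le\epsilon^2/64$ and $Q\le\delta^{-C}$ for a constant $C$, the bound is $\Omega(n/\epsilon)$. For fixed $k$ and $\beta\le1/2$, Long$_k$ uses $O(n/\epsilon)$ records in this range. It also respects such a query bound when $n\le\mathrm{poly}(1/\delta)$.

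## 6 Expressiveness

Theorem 4 protects every program, but it gives useful answers only when the failure rate is small. Section 4.1 showed that pointwise shift proofs give failure rate zero. We now describe two further sources of annotations.

**Noise calibrated to typical sensitivity.** Let $v$ be any black-box statistic with values in $\mathbb Z^d$. Suppose that $\|v(y)-v(y')\|_2\le\Delta$ except with probability $\xi$ over the random neighbors of Corollary 5. Its worst-case sensitivity may be infinite.

Take $\mu(z)\propto e^{-\|z\|_2^2/2\sigma^2}$ with $\sigma\ge\Delta$. Use the program $v(y)+z$, the shift $s=v(y)-v(y')$ and the cost $\epsilon_0=1$. When $\|s\|_2\le\Delta$, the check passes unless $\langle z,s\rangle>\sigma^2/2$. The discrete Gaussian satisfies $\mathbb E e^{\langle z,u\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$ [9], so
$$\varphi(P)\le\xi+e^{-\sigma^2/(8\Delta^2)}.$$
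If $\xi\le\beta/(2S)$, noise of scale $\sigma=\Delta\sqrt{8\ln(2S/\beta)}$ therefore suffices for Corollary 5. The release has worst-case privacy in any dimension, without clipping.

**Arbitrary private programs.** Annotations need not be shifts, and this makes them complete up to an additive constant in the cost.

**Proposition 7.** Let $f$ use a seed that is uniform on a finite set, and let $b=\lceil e^{\epsilon_1}\rceil$. After its seed is padded with noise that it ignores, $f$ has an annotation of cost $\ln(2b)$ that fails on each neighboring pair $(y,y')$ with probability at most
$$\max_E\bigl(\Pr[f(y,z)\in E]-e^{\epsilon_1}\Pr[f(y',z)\in E]\bigr).$$
In particular, the annotation is valid if $f$ is $(\epsilon_1,0)$-differentially private. It has $\varphi(P)\le\alpha+\delta_1$ if $f$ is $(\epsilon_1,\delta_1,\alpha)$-random differentially private for the generator of Corollary 5.

*Proof.* Pad the seed with a word $\omega$ over $\{0,\dots,b-1\}$, drawn with probability $\frac12(2b)^{-|\omega|}$. Let $B_r$ and $B'_r$ be the sets of original seeds that give output $r$ on $y$ and on $y'$. Rank each set starting from 0.

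Suppose $z\in B_r$ has rank $m<b|B'_r|$. Then $F$ returns the element of $B_r'$ of rank $\lfloor m/b\rfloor$ and prepends $m\bmod b$ to $\omega$. The function $G$ reverses this. The output is preserved, and the seed's probability falls by the factor $2b$. At most $\sum_r(|B_r|-b|B'_r|)_+$ seeds are left over, which gives the bound. ∎

This annotation is efficient whenever the sets $B_r$ can be ranked and unranked efficiently, for example when they are products of computable intervals. PrivTree [24] has this form when it is run with finite-precision inverse-CDF sampling and a cap on the number of nodes. Each published split decision then confines one uniform sample to an interval.

## 7 Limitations

**Subsampling.** The monitor reproduces the program on $n$ of the $N$ records. This suits statistical estimation better than exact tabulation. Theorem 6 shows that black-box monitors with few queries cannot avoid it.

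**Constants.** Our constants are large, and the bounds grow exponentially in $\epsilon_0$ and $k$. The results are theoretical, and we report no implementation.

**Trusted components.** The sandbox, the noise sampler and the monitor are trusted, and we analyze them with exact arithmetic. Only the final answer may be released. Running times and alarms must stay secret.

## 8 Related Work

**Verification.** Coupling logics, alignment type systems and proof synthesis [2, 4, 22] establish a proof for all inputs before the program runs. The general verification problem is undecidable [3]. We use the same proof objects, but evaluate them only on concrete executions.

**Testing.** DPCheck [23] is our starting point, and it suggested testing programmer-written shifts. Dixit et al. [11] test a distributional relaxation of privacy. Gilbert and McMillan [12] prove lower bounds for black-box testers. Estimate-Verify-Release [21] also makes release conditional on a Monte Carlo test, but the test concerns a trusted pair of distributions that dominates the mechanism. Bindschaedler et al. [6] release a synthetic record only if many input records could have generated it. That is close in spirit, but it uses a known generative model applied to a single record.

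**Privacy wrappers.** Sample-and-aggregate [17] and later wrappers [1, 14, 15, 19] privately approximate an untrusted real- or vector-valued statistic. Accuracy on the full database can require $N^{\Omega(\log(1/\delta)/\epsilon)}$ queries [15]. Steinke and Steinke [19] trade data against queries for real outputs, and Brown et al. [18] obtain polynomial time for monotone statistics. Our monitors use an annotation to preserve the whole output distribution of a randomized program, whatever its output type.

**Amplification.** Bun et al. [8] reduce $\delta$ for statistical tasks with a polynomial increase in sample size, by a method that is not computationally efficient. Blanc, Pires and Pitassi [7] ask whether an efficient method exists. Theorem 4 gives one, with polylogarithmic overhead, for programs that have an efficient annotation of constant cost and failure rate at most $\beta/S$.

**Techniques.** The step of Section 4.2 is a Metropolis move with deterministic proposals [20]. That reversibility gives valid tests without mixing goes back to Besag and Clifford [5]; see also [10]. Repetition with geometric stopping follows Liu and Talwar [16]. The comparison of Dirichlet forms in Appendix C is a form of Rayleigh's monotonicity principle.

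## 9 Future Work

We have not settled the data overhead for very small $\delta$. With $n\cdot\mathrm{polylog}(1/\delta)$ executions, our upper bound is quadratic in $\log(1/\delta)$, while Theorem 6 is at most linear in it. We also do not know whether the factor $e^{8k}$ can be made polynomial in $k$. Finally, it would be useful to generalize the shifts that DPCheck finds into annotations automatically. Such a synthesizer would not have to be sound, since its mistakes could not harm privacy.

## Appendix A: Proof of Theorem 4

### A.1 Properties of the walk

Fix $x$. For $\tau=(I,z)$, write $\mu(\tau)=\mu(z)$. For $\tau'=(I[i\leftarrow j],z')$, let $M(\tau,\tau')$ be the probability that the step $(i,j)$ moves $\tau$ to $\tau'$. Set $M=0$ for all other pairs. Each proposal has rate 1, so $M$ is also the transition rate in any $V$ that contains both states. Let $\rho_V(\tau)$ be the total alarm rate at $\tau$ for the walk in $V$.

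Fix an output event $E$, a set $V$ and a position $a\in V$. Let $\Omega_V$ be the set of states with $I\subseteq V$ and $f(x_I,z)\in E$. Split it into $\Omega_1$, where $a\in I$, and $\Omega_0=\Omega_{V\setminus\{a\}}$.

**Lemma 8.** For every program and annotation:

- (a) Moves preserve the output, and $\mu(\tau)M(\tau,\tau')=\mu(\tau')M(\tau',\tau)$.
- (b) Every $\tau\in\Omega_1$ satisfies $\rho_V(\tau)+M(\tau,\Omega_0)\ge c\,g(V)$.
- (c) Every bounded $h\ge0$ satisfies
$$\sum_{\tau\in\Omega_1,\ \tau'\in\Omega_0}\mu(\tau)M(\tau,\tau')h(\tau')\le n\sum_{\tau'\in\Omega_0}\mu(\tau')h(\tau').$$

*Proof.* Let $\tau=(I,z)$ and $\tau'=(I',z')$, where $I'=I[i\leftarrow j]$. Write $\tau\to\tau'$ if $\mathtt{check}(x_I,x_{I'},z)$ passes and $F(x_I,x_{I'},z)=z'$.

On heads, the step reaches the Metropolis rule with candidate $\tau'$ exactly when $\tau\to\tau'$. On tails, it does so exactly when $\tau'\to\tau$, because that relation forces $z'=G(x_{I'},x_I,z)$. Hence
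$$\mu(\tau)M(\tau,\tau')=\tfrac12\bigl(\mathbf 1[\tau\to\tau']+\mathbf 1[\tau'\to\tau]\bigr)\min\{\mu(\tau),\mu(\tau')\}.$$
This is symmetric, and it vanishes unless the two outputs agree. That proves (a).

On heads, a step either raises an alarm or moves with probability at least $e^{-\epsilon_0}$. So each step alarms or moves with probability at least $c$. There are $g(V)$ proposals for the slot that holds $a$, which proves (b).

From $\tau'\in\Omega_0$, only the $n$ proposals $(i,a)$ can lead to $\Omega_1$. Thus $M(\tau',\Omega_1)\le n$, and (c) follows from (a). ∎

On $\ell^2(\Omega_V,\mu)$, define
$$(H_Vh)(\tau)=\rho_V(\tau)h(\tau)+\sum_{\tau'\in\Omega_V}M(\tau,\tau')\bigl(h(\tau)-h(\tau')\bigr).$$
The measure is finite and the total rates are bounded. By (a), $H_V$ is bounded and self-adjoint, with Dirichlet form
$$\mathcal E_V(h)=\langle h,H_Vh\rangle=\sum_\tau\mu(\tau)\rho_V(\tau)h(\tau)^2+\sum_{\{\tau,\tau'\}}\mu(\tau)M(\tau,\tau')\bigl(h(\tau)-h(\tau')\bigr)^2. \tag{2}$$
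The operator $e^{-tH_V}$ has nonnegative entries. The value $(e^{-tH_V}1)(\tau)$ is the probability that the walk from $\tau$ raises no alarm by time $t$.

### A.2 From attempts to the monitor

Let $q_x(E)$ be the probability that one attempt on $x$ succeeds and returns a value in $E$. Appendices B and C prove the following lemma for the two tests.

**Lemma 9.** Under the hypotheses of Theorem 4, all neighbors $x,x'$ and events $E$ satisfy $q_x(E)\le e^{\epsilon/2}q_{x'}(E)+\theta$.

*Privacy.* Define
$$\nu_x(E)=\beta\,\mathbf 1[\bot\in E]+(1-\beta)\,q_x(E\setminus\{\bot\}),$$
and let $D_x\ge\beta$ be the total mass of $\nu_x$. The monitor's output has law $\nu_x/D_x$. Lemma 9 gives $\nu_x(E)\le e^{\epsilon/2}\nu_{x'}(E)+\theta$. With $x$ and $x'$ exchanged, it also gives $D_{x'}/D_x\le e^{\epsilon/2}+\theta/\beta$. Therefore
$$\frac{\nu_x(E)}{D_x}\le e^{\epsilon/2}\Bigl(e^{\epsilon/2}+\frac\theta\beta\Bigr)\frac{\nu_{x'}(E)}{D_{x'}}+\frac\theta\beta\le e^{\epsilon}\,\frac{\nu_{x'}(E)}{D_{x'}}+(1+e^{1/2})\frac\theta\beta .$$
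The last term is at most $\delta$.

*Fidelity.* For the analysis, let a walk stay in place and continue after an alarm. The expected number of steps in an attempt is then $Kn(N-n)/\kappa=S$ for Short. For Long$_k$ it is at most $n\bar gL=S$.

Given $V$, the initial state has $I$ uniform in $V$ and $z\sim\mu$. By Lemma 8(a), every step preserves this law. Given its size, $V$ is uniform, and the numbers of steps are independent of $V$ and of the states. So at each step, $(I,i,j,z)$ is distributed as in Definition 3. A union bound shows that an attempt raises an alarm with probability at most $S\varphi(x)$.

The candidate output of the first round has law $p_x$. It is released except with probability $\beta+S\varphi(x)$.

*Cost.* The rounds are independent, and each is the last with probability $D_x$. So the expected number of steps is at most $S/D_x$. Finally, $D_x\ge\max\{\beta,\,1-S\varphi(x)\}$. ∎

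## Appendix B: Proof of Lemma 9 for Short

Let $x,x'$ differ at position $a$. Take $V=[N]$ and $g=N-n$. Let $u(\tau)$ be the probability that one walk on $x$ from $\tau$ raises an alarm. The number of walks is Poisson, so the attempt succeeds from $\tau$ with probability $A(\tau)=e^{-Ku(\tau)}$. With $Z=N!/(N-n)!$, we have
$$q_x(E)=q_0+q_1,\qquad q_\ell=\frac1Z\sum_{\tau\in\Omega_\ell}\mu(\tau)A(\tau).$$

**Step 1: subsamples that contain $a$.** Conditioning on the first event of the walk gives
$$\rho_V(\tau)\bigl(1-u(\tau)\bigr)+\sum_{\tau'}M(\tau,\tau')\bigl(u(\tau')-u(\tau)\bigr)=\kappa\,u(\tau).$$
Let $h=A-e^{-K}\ge0$. Convexity of $u\mapsto e^{-Ku}$ gives
$$h(\tau)-h(\tau')\le KA(\tau)\bigl(u(\tau')-u(\tau)\bigr),\qquad h(\tau)\le KA(\tau)\bigl(1-u(\tau)\bigr).$$
Together these yield
$$H_Vh\le K\kappa\,uA\le\frac{cg}2A .$$

Multiply this by $\mu(\tau)/Z$ and sum over $\tau\in\Omega_1$. Moves inside $\Omega_1$ cancel by Lemma 8(a). Parts (b) and (c) bound the remaining terms:
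$$\frac{cg}2\,q_1\ \ge\ \frac{cg}Z\sum_{\Omega_1}\mu h-\frac nZ\sum_{\Omega_0}\mu h\ \ge\ cg\,(q_1-e^{-K})-nq_0 .$$
Since $2e^{-K}=\theta$, this rearranges to
$$q_1\le\frac{2n}{cg}\,q_0+\theta. \tag{3}$$

**Step 2: subsamples that omit $a$.** The set $\Omega_0$ is the same for $x$ and $x'$. From a state in $\Omega_0$, couple the walks on $x$ and $x'$ so that they agree until $a$ is proposed. Such proposals have total rate $n$, so one occurs before the walk ends with probability at most $n/\kappa$. The two values of $u(\tau)$ therefore differ by at most $n/\kappa$, and
$$q_0\le e^{Kn/\kappa}q_{x'}(E)=e^{2nK^2/(cg)}q_{x'}(E). \tag{4}$$

By (3) and (4), $q_x(E)\le e^{2n(1+K^2)/(cg)}q_{x'}(E)+\theta$. The choice of $N$ makes the exponent at most $\epsilon/2$. ∎

## Appendix C: Proof of Lemma 9 for Long$_k$

Let $x,x'$ differ at position $a$. For each $V$ with $|V|\ge n$, define on the database $x$
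$$m_V(t)=\langle1,e^{-tH_V}1\rangle,\qquad q_V=\int_0^L m_V(t)\,w(t)\,dt .$$
The attempt draws any particular pair $(I,V)$ with $I\subseteq V$ with probability
$$\pi_V=p^{|V|-n}(1-p)^{N-|V|}\,\frac{(N-n)!}{N!}.$$
Hence $q_x(E)=\sum_V\pi_Vq_V$ and $\sum_V\pi_Vm_V(0)\le1$.

**Lemma 10.** Suppose $a\in V$ and $g(V)\ge\bar g/2$, and let $U=V\setminus\{a\}$. Then
$$q_V\le8e^{8k}q_U+\tfrac\theta2\,m_V(0).$$

*Proof.* We may assume that $\Omega_V$ is nonempty. Put $\lambda(t)=-m_V'(t)/m_V(t)\ge0$. By the spectral theorem, $m_V$ is a positive mixture of exponentials. It is therefore log-convex, and $\lambda$ is nonincreasing.

**Step 1: a fixed duration.** Fix $t$ with $\lambda(t)\le\lambda_0$, and let $h=e^{-tH_V/2}1$. Then
$$0\le h\le1,\qquad \|h\|^2=m_V(t),\qquad \mathcal E_V(h)=\lambda(t)\,m_V(t).$$
Let $h_0$ and $h_1$ be the restrictions of $h$ to $\Omega_0=\Omega_U$ and $\Omega_1$.

Apply Lemma 8(b), then the inequality $h(\tau)^2\le2(h(\tau)-h(\tau'))^2+2h(\tau')^2$, and then Lemma 8(c) to $h^2$. This gives
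$$c\,g(V)\,\|h_1\|^2\le\sum_{\tau\in\Omega_1}\mu(\tau)h(\tau)^2\bigl(\rho_V(\tau)+M(\tau,\Omega_0)\bigr)\le2\mathcal E_V(h)+2n\|h_0\|^2 .$$
Our parameters satisfy $c\,g(V)\ge c\bar g/2=4\lambda_0\ge2n$. So $\|h_1\|^2\le\frac12\|h\|^2+\|h_0\|^2$, which implies
$$\|h_0\|^2\ge m_V(t)/4 .$$

Next, $\mathcal E_U(h_0)\le\mathcal E_V(h)$ by (2). Indeed, moves within $\Omega_U$ have the same rates in both walks, and $\rho_U\le\rho_V$.

Since $0\le h_0\le1$ and $e^{-tH_U}$ has nonnegative entries, $m_U(t)\ge\langle h_0,e^{-tH_U}h_0\rangle$. Jensen's inequality for the spectral measure of $h_0$ now gives
$$m_U(t)\ge\|h_0\|^2\exp\Bigl(-t\,\frac{\mathcal E_U(h_0)}{\|h_0\|^2}\Bigr)\ge\tfrac14\,m_V(t)\,e^{-4t\lambda(t)}. \tag{5}$$

**Step 2: averaging over durations.** We discard two sets of durations.

First, $(t\,w(t))'=k\,w(t)$, so integration by parts gives
$$\int_0^Lt\lambda(t)\,m_V(t)\,w(t)\,dt=k\,q_V-k\,m_V(L)\le k\,q_V .$$
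By Markov's inequality, the durations with $t\lambda(t)>2k$ contribute at most $q_V/2$ to $q_V$.

Second, if $\lambda(t)>\lambda_0$, then $m_V(t)\le m_V(0)e^{-\lambda_0t}$ because $\lambda$ is nonincreasing. These durations contribute at most
$$m_V(0)\int_0^L e^{-\lambda_0t}w(t)\,dt\le m_V(0)\,\frac{k!}{(\lambda_0L)^k}\le\frac\theta4\,m_V(0).$$

For every remaining duration, (5) gives $m_U(t)\ge\frac14e^{-8k}m_V(t)$. Integrating,
$$q_U\ge\tfrac14e^{-8k}\Bigl(\frac{q_V}2-\frac\theta4\,m_V(0)\Bigr),$$
which is the claim. ∎

To finish, let $q_0=\sum_{U\not\ni a}\pi_Uq_U$. These attempts never read position $a$. So $q_0$ is the same for $x$ and $x'$, and $q_0\le q_{x'}(E)$.

The variable $g(V)$ is binomial with mean $\bar g$. By the Chernoff bound, the sets with $g(V)<\bar g/2$ contribute at most $e^{-\bar g/8}\le\theta/2$ to $q_x(E)$. For every other $V\ni a$, apply Lemma 10 together with $\pi_V=\frac p{1-p}\pi_{V\setminus\{a\}}$. Summing gives
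$$q_x(E)\le\Bigl(1+8e^{8k}\frac p{1-p}\Bigr)q_0+\theta .$$
The choice of $N$ gives $p\le\epsilon e^{-8k}/32$. So the factor in parentheses is at most $1+\epsilon/2\le e^{\epsilon/2}$. ∎

## Appendix D: Proof of Theorem 6

For an integer-valued function $\psi$ and an index $r\in[d]$, let $\Pi(\psi,r)$ be the annotated program
$$f(y,z)=z+\psi(y)e_r,\qquad F(y,y',z)=z+s,\qquad G(y,y',z')=z'-s,$$
where $s=(\psi(y)-\psi(y'))e_r$. The annotation is valid at cost 1 if $\psi$ changes by at most 1 between neighbors. Let $E_r$ be the event that coordinate $r$ is the unique maximum of the output.

Put $t=\min\{N,\lceil(2N/n)\ln(16Q)\rceil\}$, and let $W$ be large. Independently draw:

- a uniform database $x$ of $N$ distinct records from $\{1,\dots,W\}$;
- a uniform index $r\in[d]$;
- a uniform set $J$ of $t$ positions.

All probabilities below include these choices.

**A correct program.** Let $\psi(y)=\max\{0,\ \ell(y)-\lfloor n/2\rfloor\}$, where $\ell(y)$ counts the distinct records of $x$ that occur in $y$. Then $\Pi(\psi,r)$ is valid, and $\psi\ge n/2$ on every subsample of $x$.

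Under $p_x$, the event $E_r$ fails only if some noise coordinate has magnitude at least $n/4$. This has probability at most $2de^{-n/4}\le1/8$. So the monitor's output lies in $E_r$ with probability at least $3/8$.

**A faulty program that looks the same.** Let $\psi'(y)=\psi(y)$ if $y$ contains a record of $x_J$, and let $\psi'(y)=0$ otherwise. The run on $\Pi(\psi,r)$ is independent of $J$.

Each query involves at most two inputs. An input with $\psi(y)>0$ contains more than $n/2$ records of $x$. It therefore misses $x_J$ with probability at most $e^{-nt/(2N)}$, and with probability zero if $t=N$. In either case this is at most $1/(16Q)$.

So the runs on $\Pi(\psi,r)$ and $\Pi(\psi',r)$ agree except with probability $1/8$. On $\Pi(\psi',r)$ and $x$, the event $E_r$ has probability at least $1/4$.

**Removing the records.** Let $x'$ be $x$ with the positions in $J$ set to 0. On $x'$, the runs on $\Pi(\psi',r)$ and $\Pi(0,r)$ agree unless the monitor guesses a record of $x_J$.

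The program $\Pi(0,r)$ is valid and depends on neither $x_J$ nor $r$. So a guess succeeds with probability at most $2nQt/(W-N)$, and the run on $\Pi(0,r)$ lands in $E_r$ with probability at most $1/d\le\delta/\epsilon$.

Apply group privacy to the monitor on $\Pi(\psi',r)$, average over $x,r,J$, and let $W\to\infty$. This gives
$$\tfrac14\le e^{\epsilon t}\cdot\frac{2\delta}\epsilon,\qquad\text{so}\qquad t\ge\frac1\epsilon\ln\frac\epsilon{8\delta}.$$
Since $t\le(3N/n)\ln(16Q)$, the theorem follows. ∎
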